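\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\States}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\List}{\mathcal{A}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}

\title{The Price of Sparse Representations in Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse representations such as tile coding are widely used in reinforcement learning, but little is known about how much accuracy they give up. In this work, we answer this question for a fixed policy in a finite discounted Markov decision process. Suppose that $k$ arbitrary linear features approximate the normalized value function of every reward in $[-1,1]$, uniformly to within $\epsilon$. We prove that for every $s\ge\mathrm{polylog}(k/\epsilon)$, there is a tile coding with $s$ active features, out of $k\cdot\mathrm{poly}(s/\epsilon)$, with error
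$O\big(\epsilon\log(1/\epsilon)\,(1+\log k/\log s)\big)$.
This error is worst-case over rewards and averaged over on-policy states. If the transition matrix has rank $k$, then $s\ge\mathrm{polylog}(k/(1-\gamma))$ active features give unnormalized error $O(1+\log k/\log s)$, for every discount $\gamma$. For $k\ge(16s)^2$ and sufficiently small $\epsilon$ or $1-\gamma$, both bounds are optimal up to constants, even among real-valued sparse codes with $e^s$ features. The tilings are general partitions that depend on the dynamics; we prove that they exist, but not that they can be learned efficiently.
\end{abstract}

\section{Introduction}

When the state space is large, value functions are commonly approximated by linear combinations of features. A representation is sparse if only a few features are nonzero in each state, so that a prediction or update touches only a few weights. Tile coding is the standard example \citep{sutton1996}. \citet{le2017} proposed to learn such representations by supervised sparse coding, and \citet{liu2019} found learned sparse representations to be effective for control. This line of work presumes that an accurate and compact sparse representation exists.

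Existing theory mostly concerns representations that are either dense or very large. It includes spectral and successor features \citep{dayan1993,mahadevan2007,touati2021,dubail2025}; low-rank models and soft state aggregation \citep{jin2020,zhang2020,duan2019}; interpolation from random or selected states, without a small bound on how many are used in each prediction \citep{rust1997,fornace2025}; and one-hot codes obtained by covering the state space \citep{kuang2026}, which are in general exponentially large in its dimension.

The known comparisons between the two kinds of representation are negative. \citet{agarwal2020} show that an exact description of a low-rank model can require exponentially many latent variables, and arbitrarily many blocks. Nor can a general $k$-dimensional class of functions be sparsified: Lemma~\ref{lem:cover} below gives a class for which constant accuracy requires either nearly $k$ active features or a superpolynomial dictionary. Monte Carlo sparsification \citep{pisier1981}, where it applies, has error that decays only polynomially in the number of active features.

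In this work, we show that the value functions of a fixed policy behave very differently. Whenever $k$ dense features approximate all of them uniformly to within $\epsilon$, a tile coding with $\mathrm{polylog}(k/\epsilon)$ tilings approximates all of them to within $\epsilon\cdot\mathrm{polylog}(k/\epsilon)$, on average over on-policy states. Its size is nearly linear in $k$ and polynomial in $1/\epsilon$. No geometry, reversibility or mixing is assumed, and these bounds do not depend on the size of the finite state space. We then prove a lower bound that matches the error up to a constant, for large $k$ and small $\epsilon$, and shows that the average over states cannot be replaced by a maximum. These results concern approximation; they do not use or address the optimization landscape studied by \citet{le2017}.

Our proof builds on the entropy method for harmonic functions \citep{kaimanovich1983,benjamini2015}, and was suggested by the finite dimensionality of spaces of slowly growing harmonic functions \citep{kleiner2010}. The main new tool is an information inequality in which each time step is conditioned on its own rare event.

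\section{Background}

We consider a Markov decision process with finite state space $\States$, where $|\States|\ge2$, and discount $\gamma\in(0,1)$. A fixed policy induces a transition matrix $P$. For expected rewards $r\in\RR^{\States}$, the value function is $(\eye-\gamma P)^{-1}r$. We work with the \emph{normalized} value function $Mr$, where
\[
M=(1-\gamma)(\eye-\gamma P)^{-1}
\]
is the successor matrix. This matrix is stochastic, so rewards in $[-1,1]$ have normalized values in $[-1,1]$.

Distributions are row vectors. States are weighted by an \emph{on-policy distribution} $d=\mu M$, where $\mu$ is any start-state distribution. Every stationary distribution of $P$ has this form. For a function $f$, let $\|f\|_{d,2}^2=\sum_x d(x)f(x)^2$. For a matrix $A$, let
\[
\|A\|_\infty=\max_x\|A(x,\cdot)\|_1,\qquad
\|A\|_{d,1}=\sum_x d(x)\|A(x,\cdot)\|_1 .
\]
Then $\|AB\|_{d,1}\le\|A\|_{d,1}\|B\|_\infty$. Logarithms are natural unless a base is given.

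A representation is a matrix $\Phi$ with one row $\phi(x)^\top$ for each state. It is \emph{$s$-sparse} if every row has at most $s$ nonzero entries. A \emph{tiling} is any partition of $\States$, and its parts are called tiles. A \emph{tile coding} with $s$ tilings has the indicators of their tiles as features, and so is binary and $s$-sparse.

\section{Sparse Coding for All Value Functions}

In this section, we formalize the comparison between sparse and dense representations. A single value function is represented exactly by one feature, namely itself. We therefore ask one representation to serve all bounded rewards, and define
\[
\Err(\Phi)=\inf_{w(\cdot)}\ \sum_x d(x)\sup_{\|r\|_\infty\le1}\big|(Mr)(x)-\phi(x)^\top w(r)\big| .
\]
The infimum is over all rules that assign weights to rewards. The worst reward is chosen separately in each state. Linear rules $w(r)=Br$ give
\begin{equation}\label{eq:coding}
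\Err(\Phi)\le\|M-\Phi B\|_{d,1},
\end{equation}
which is the reconstruction error for sparse coding of $M$ with dictionary $B$. Our upper bound uses linear rules, and our lower bound allows all rules.

We consider three senses in which $k$ dense features may be adequate.

\begin{assumption}\label{ass}
For an integer $k\ge1$, one of the following holds, with $\alpha\in(0,1]$ defined accordingly. In (a) and (c), $0<\epsilon\le1/8$ and $V\subseteq\RR^{\States}$ is a subspace of dimension at most $k$.
\begin{enumerate}
\item[(a)] For all $r$, $\min_{f\in V}\|Mr-f\|_\infty\le\epsilon\|r\|_\infty$. Here $\alpha=\epsilon\log(1/\epsilon)$.
\item[(b)] The rank of $P$ is at most $k$. Here $\alpha=1-\gamma$.
\item[(c)] For all $r$, $\min_{f\in V}\|Mr-f\|_{d,2}\le\epsilon\|r\|_{d,2}$. Here $\alpha=\min\{1,\epsilon\log|\States|\}$.
\end{enumerate}
\end{assumption}

Case (c) says that the $(k+1)$-st singular value of $M$ on $L^2(d)$ is at most $\epsilon$. Case (a) includes chains that are only roughly of low rank. Indeed, if $P=P_0+E$ with $\mathrm{rank}(P_0)\le k$ and $\|E\|_\infty\le1/2$, then
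\begin{equation}\label{eq:rough}
M=(1-\gamma)(\eye-\gamma E)^{-1}+\gamma(\eye-\gamma E)^{-1}P_0M .
\end{equation}
The second term has rank at most $k$, so (a) holds with $\epsilon=2(1-\gamma)$ whenever $\gamma\ge15/16$.

\begin{theorem}[Tile coding nearly matches dense features]\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{ass}, for every integer $s\ge C\log^{34}(2k/\alpha)$, there is a tile coding $\Phi$ with at most $s$ tilings, each with at most $Csk/\alpha^4$ tiles, such that
\[
\Err(\Phi)\le C\alpha\Big(1+\frac{\log k}{\log s}\Big).
\]
\end{theorem}

In case (b), dividing by $1-\gamma$ gives an unnormalized error of $C(1+\log k/\log s)$, although the values themselves can be as large as $1/(1-\gamma)$. We have not optimized the exponents $34$ and $4$.

\section{Construction of the Tile Coding}

We now prove Theorem~\ref{thm:main}. We first replace $P$ by a chain $W$ whose steps carry little information and barely change any value function. We then find sparse approximations to the powers of $W$, and combine them to approximate $M$.

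Because $d=(1-\gamma)\mu+\gamma dP$, the support of $d$ contains that of $\mu$ and is closed under $P$. Restricting to it preserves Assumption~\ref{ass}, and the other states can be placed in any tile. We therefore assume $d>0$, keeping the original value of $\alpha$.

\subsection{Dense Features Bound the Information in One Step}

For a stochastic matrix $W$, define
\[
\chi(W)=\sum_{x,y}d(x)\frac{W(x,y)^2}{d(y)} .
\]
This is the squared Hilbert--Schmidt norm of $W$ on $L^2(d)$.

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{ass}, there is a stochastic matrix $W$ such that
\[
dW=d,\qquad \chi(W)\le17k,\qquad \|(\eye-W)M\|_\infty\le C_0\alpha,
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
If $dW=d$ and every row of $W$ is at most a fixed vector $\nu$ entrywise, then
\begin{equation}\label{eq:dom}
\chi(W)\le\sum_y\frac{\nu(y)}{d(y)}\sum_xd(x)W(x,y)=\|\nu\|_1 .
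\end{equation}

\noindent\textbf{Part 1:} Case (b).
Among the rows of $P$, choose a basis of the row space with maximal volume, that is, a barycentric spanner \citep{awerbuch2008}. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Every row is therefore at most the sum of the basis rows, which has mass at most $k$. Let $W=\gamma P+(1-\gamma)\ones\mu$. Then $dW=d$, and $\chi(W)\le k+1$ by \eqref{eq:dom}. Since $(\eye-P)M=(1-\gamma)(\eye-PM)$ and $\|W-P\|_\infty\le2(1-\gamma)$, we get $\|(\eye-W)M\|_\infty\le4(1-\gamma)$.

\smallskip
\noindent\textbf{Part 2:} A shorter horizon, for cases (a) and (c).
Let $\beta=8\epsilon\le1$, and let $Q_0$ be the successor matrix for the discount $\beta\gamma/(1-\gamma+\beta\gamma)$. Then $Q_0^{-1}=(1-\beta)\eye+\beta M^{-1}$. Hence $Q_0$ commutes with $M$, and
\begin{equation}\label{eq:resolvent}
M=\beta Q_0+(1-\beta)MQ_0 .
\end{equation}
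Define the stochastic matrix $Q=(1-\beta)Q_0+\beta\ones\mu Q_0$. Multiplying \eqref{eq:resolvent} by $\mu$ gives $dQ=d$. Also, $(\eye-Q_0)M=\beta Q_0(\eye-M)$ and $\|Q-Q_0\|_\infty\le2\beta$. Since $\eye-Q^\ell=\sum_{i<\ell}Q^i(\eye-Q)$, it follows that
\begin{equation}\label{eq:drift}
\|(\eye-Q^\ell)M\|_\infty\le4\beta\ell=32\epsilon\ell .
\end{equation}

Both $Q$ and $(1-\beta)Q_0\le Q$ are contractions for $\|\cdot\|_\infty$ and for $\|\cdot\|_{d,2}$. By \eqref{eq:resolvent}, $Q_0r=Mr'$ with $r'=(r-(1-\beta)Q_0r)/\beta$, and $\|r'\|\le2\|r\|/\beta$ in either norm. Let $V'$ be the span of $V$ and the constants, so that $\dim V'\le k_1:=k+1$. In the norm of the case at hand,
\begin{equation}\label{eq:quarter}
\min_{f\in V'}\|Qr-f\|\le\|r\|/4\qquad\text{for all }r.
\end{equation}

\noindent\textbf{Part 3:} Case (c).
The singular values $\sigma_i$ of $Q$ on $L^2(d)$ are at most $1$. By \eqref{eq:quarter}, at most $k_1$ of them exceed $1/4$. Take $W=Q^\ell$ with $\ell=\lceil\log|\States|\rceil$; \citet{dubail2025} use powers in a similar way. H\"older's inequality for Schatten norms gives
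$\chi(W)\le\sum_i\sigma_i^{2\ell}\le k_1+|\States|16^{-\ell}\le k_1+1$.
The remaining bound is \eqref{eq:drift}, or is trivial if $\alpha=1$.

\smallskip
\noindent\textbf{Part 4:} Case (a).
We adapt an extreme-point argument from the theory of widths \citep{pinkus1985}. Fix a distribution $p$, and draw $x_1,\dots,x_n$ independently from it, with $n=4k_1$. Let $u$ be a vertex of the polytope
\[
\Big\{u\in[-1,1]^n:\ \sum_iu_if(x_i)=0\ \text{ for all }f\in V'\Big\}.
\]
All but at most $k_1$ coordinates of $u$ are $\pm1$, and \eqref{eq:quarter} gives $\|\sum_iu_iQ(x_i,\cdot)\|_1\le n/4$.

Let $c_i(y)=\big(Q(x_i,y)-\sum_{j\ne i}Q(x_j,y)\big)_+$. For each $y$, at most one $c_i(y)$ is positive. If $|u_i|=1$, then $c_i(y)\le|\sum_ju_jQ(x_j,y)|$. Therefore $\sum_{i,y}c_i(y)\le n/4+k_1=n/2$. Taking expectations and using Jensen's inequality,
\[
\sum_xp(x)\sum_y\big(Q(x,y)-n\nu(y)\big)_+\le\frac12\qquad\text{for }\nu=pQ .
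\]
As a function of two separate distributions $p$ and $\nu$, the left side is linear in $p$ and convex in $\nu$. By the minimax theorem, one $\nu$ satisfies the inequality for all $p$. Thus $Q=G+E$ with $G,E\ge0$, where every row of $G$ is at most $n\nu$ and $\|E\|_\infty\le1/2$.

For $\ell=\lceil\log_2(1/\epsilon)\rceil$, write
\[
Q^\ell=E^\ell+F,\qquad F=\sum_{i<\ell}E^iGQ^{\ell-1-i}.
\]
Every row of $F$ is at most $n\sum_{i<\ell}2^{-i}\nu Q^{\ell-1-i}$, which has mass at most $8k_1$. Let $\nu'$ be the distribution proportional to $dE^\ell$, or any distribution if $dE^\ell=0$. Set $W=F+(E^\ell\ones)\nu'$. Then $W$ is stochastic, $dW=dQ^\ell=d$, and $\chi(W)\le8k_1+1\le17k$ by \eqref{eq:dom}. Finally, $\|W-Q^\ell\|_\infty\le2\epsilon$, and \eqref{eq:drift} completes the proof.
\end{proof}

\subsection{Almost Every Step Is Forgotten}

In this subsection and the next, $W$ is any stochastic matrix with $dW=d$ and $\chi(W)\le K$, where $K\ge1$. Let $T=2^h$ with $h\ge1$, and let $X_0,\dots,X_T$ be the chain with transition matrix $W$ and $X_0\sim d$.

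To approximate $W^{T-t}(X_t,\cdot)$, we will replace the law of $X_{t+1}$ by a few samples. Their errors nearly cancel once the state no longer reveals which sample it came from. What remains is a small signed measure, which we sample in turn. The difficulty is that forgetting must be measured among the rare paths on which the sample has been remembered so far. Conditioning on a different event for each $t$ breaks the chain rule for information. We recover an approximate chain rule by keeping only short lists of remembered samples.

We use the parameters
\begin{gather*}
N=\lceil4\log(KT^4)\rceil,\qquad \tau=\lceil8N\log(NT^2)\rceil+N,\qquad \rho\ge(Nh+1)^4,\\
R=2e\rho Nh(h\tau+1),\qquad \kappa=\log K/\log\rho,
\end{gather*}
where $\rho$ is otherwise free. A \emph{window} of level $i\in\{0,\dots,h\}$ is a set $I=\{a,\dots,a+2^i-1\}\subseteq\{0,\dots,T-1\}$, where $2^i$ divides $a$. Its \emph{end} is $b_I=a+2^i$. Each window $I$ has an auxiliary variable $U_I$, uniform on $\{1,\dots,2Nh\}$. These variables are independent of each other and of the chain. The history $\FF_t$ is generated by $X_0,\dots,X_t$ and the $U_I$ with $b_I\le t$. The chain is Markov with respect to these histories, and we write $\PP_t=\PP(\cdot\mid\FF_t)$.

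\begin{lemma}\label{lem:forget}
We can give every window $I$ a random owner $o(I)\in I$, and declare $I$ to be forgotten at no more than one window $J\supsetneq I$, so that the following hold.
\begin{enumerate}
\item The owner $o(I)$ is $\FF_{b_I}$-measurable. The event that $I$ is forgotten at $J$ belongs to $\FF_{b_J}$.
\item The expected number of level-$i$ windows that are never forgotten is at most $3+2\kappa$ for $i=0$, and at most $N+1$ for $i\ge1$.
\item Fix $t<T$ and a history up to time $t$. Let $I_0\subset\dots\subset I_h$ be the windows containing $t$, with ends $b_0,\dots,b_h$. Let $p_i(y)=\PP_t(o(I_i)=t,\ X_{b_i}=y)$. There are distributions $q_0,\dots,q_h$ of full support such that, for all $i<j$ and all $y,z$,
\begin{equation}\label{eq:flat}
\PP_t\big(o(I_i)=t,\ I_i\text{ is forgotten at }I_j,\ X_{b_i}=y,\ X_{b_j}=z\big)\le R\,q_i(y)\,p_j(z).
\end{equation}
\end{enumerate}
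\end{lemma}

\begin{proof}
\textbf{Part 1:} The construction.
We process windows in order of increasing level. Each window $J$ receives an $\FF_{b_J}$-measurable list $\List(J)$ of its subwindows, containing $J$ and at most $N$ windows of each level. For $J=\{t\}$, let $\List(J)=\{J\}$ and $o(J)=t$.

For a larger $J$, start from the union of the lists of its two halves. This union has at most $2Nh$ members. Use $U_J$ to select one, each with probability at least $1/(2Nh)$, and give $J$ the owner of that member. Then shorten the list by the rounds below, which do not use $U_J$. Finally, add $J$ to obtain $\List(J)$.

A \emph{round} at $J$ is specified by a lower level $i$ and an event $G$. A level-$i$ window $I$ is \emph{eligible} if it is on the current list and $b_I<b_J$. For $t\in J$, let $I(t)$ be the level-$i$ window containing $t$, and define
\[
E_t=G\cap\{I(t)\text{ is eligible and }o(I(t))=t\},\qquad Y_t=X_{b_{I(t)}},\qquad Z=X_{b_J}.
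\]
Let $\nu_t^-$ be the law of $Z$ given $\FF_t$ and the event $E_t$. Let $\nu_t^+$ be its law given $\FF_t$, $Y_t$ and the event $E_t$. We regard them as functions of the history, and of the history and $Y_t$, respectively. In particular, they are defined whether or not $E_t$ occurs. When the conditioning has probability zero, set them equal to $d$. On $E_t$, put
\[
\iota_t=\log\frac{\nu_t^+(Z)}{\nu_t^-(Z)} .
\]
For every $t$ such that $E_t$ occurs and $\iota_t\le1+\log\rho$, the round removes $I(t)$ from the list and declares it forgotten at $J$.

We schedule the rounds as follows, for each $i$ below the level of $J$. Let $G$ be the event that the current list has more than $N$ windows of level $i$. While $\PP(G)>T^{-2}$, run a round with this event and then update $G$. Once $\PP(G)\le T^{-2}$, \emph{drop} all level-$i$ windows from the list on the event $G$. Dropped windows are never forgotten. At the window of level $h$, we then run $N$ further rounds with $i=0$ and with $G$ the whole probability space.

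Every decision at $J$ is $\FF_{b_J}$-measurable, which gives the first statement. Part 3 shows that the rounds terminate.

\smallskip
\noindent\textbf{Part 2:} The information inequality.
Consider one round. Let $\bar n$ and $\bar n'$ be the expected numbers of eligible windows before and after it, given $G$. We claim that
\begin{equation}\label{eq:round}
\bar n'\le\frac{\bar n+1}{4}+\frac{\log(K/\PP(G)^2)}{\log\rho}.
\end{equation}

For $t\in J$, the part of $J$ strictly before $t$ is a union of at most $h$ maximal windows. Let $\mathcal C_t$ be the set of owners of the level-$i$ members of their lists. This set is $\FF_t$-measurable and has at most $Nh$ elements. It contains the owner of every eligible window that ends by time $t$, because a removed window never returns to a list. For $t'\in\mathcal C_t$ we have $b_{I(t')}\le t$, so $\nu_{t'}^+$ is determined at time $t$. Hence
\[
\lambda_t=d+\sum_{t'\in\mathcal C_t}\nu^+_{t'}
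\]
is an $\FF_t$-measurable measure of mass at most $A:=Nh+1$.

Let $t_1<\dots<t_n$ be the times at which $E_t$ occurs, and write $b=b_J$. These times own distinct eligible windows. Therefore
\[
d\le\lambda_{t_1},\qquad \nu^+_{t_{l-1}}\le\lambda_{t_l}\quad(2\le l\le n),\qquad \nu^+_{t_n}\le\lambda_{b-1}.
\]
Multiplying these inequalities at $Z$ gives
\begin{equation}\label{eq:telescope}
\sum_{l=1}^n\iota_{t_l}\le\log\frac{\lambda_{b-1}(Z)}{d(Z)}+\sum_{l=1}^n\log\frac{\lambda_{t_l}(Z)}{\nu^-_{t_l}(Z)} .
\end{equation}
This also holds when $n=0$, since $\lambda_{b-1}\ge d$.

Given $\FF_t$ and $E_t$, the state $Z$ has law $\nu_t^-$. Thus $\EE[\lambda_t(Z)/\nu_t^-(Z)\mid E_t]\le A$. By Jensen's inequality, the last sum in \eqref{eq:telescope} has expectation at most $\sum_t\PP(E_t\mid G)\log A=\bar n\log A$, given $G$. For the other term, the Markov property and the Cauchy--Schwarz inequality give
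\[
\EE\sqrt{\frac{\lambda_{b-1}(Z)}{d(Z)}}
=\EE\sum_z\frac{W(X_{b-1},z)}{\sqrt{d(z)}}\sqrt{\lambda_{b-1}(z)}\le\sqrt{KA}.
\]
Conditioning on $G$ increases this expectation by a factor of at most $1/\PP(G)$. Using Jensen's inequality again,
\[
\EE\Big[\sum_l\iota_{t_l}\ \Big|\ G\Big]\le\log\frac{K}{\PP(G)^2}+(\bar n+1)\log A .
\]
Since $\EE[e^{-\iota_t}\mid E_t]\le1$, the same bound holds with each $\iota_t$ replaced by $\iota_t+e^{-\iota_t}-1$. This quantity is nonnegative, and it exceeds $\log\rho$ for every eligible window that remains. The right side is therefore at least $\bar n'\log\rho$. As $\rho\ge A^4$, this proves \eqref{eq:round}.

\smallskip
\noindent\textbf{Part 3:} Few rounds are needed, and few windows remain.
Suppose that $G$ is the event that more than $N$ level-$i$ windows are listed, and that $\PP(G)>T^{-2}$. At most one of these windows is not eligible, so $\bar n\ge N$. By \eqref{eq:round} and the choice of $N$, we have $\bar n'\le\bar n/2+N/4$. Given $G$, the round thus removes at least $N/4$ windows in expectation. It can remove at most $2N$, so it removes at least one with probability at least $1/8$.

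Let $\Xi$ be the expectation of $(\text{number of listed level-$i$ windows}-N)_+$. Then $\PP(G)\le\Xi\le N\PP(G)$. The round reduces $\Xi$ by at least $\PP(G)/8\ge\Xi/(8N)$. Initially $\Xi\le N$, so these rounds stop after at most $\lceil8N\log(NT^2)\rceil$ steps. Including the further rounds, there are at most $\tau$ rounds for each pair $(J,i)$.

Dropping can occur at fewer than $T$ windows. At each, it affects at most $T$ windows of level $i$, with probability at most $T^{-2}$. So at most one window of each level is dropped, in expectation. Every other window that is never forgotten is on the final list. This gives the bound $N+1$.

For level $0$, each further round gives $\bar n'\le\bar n/4+1/4+\kappa$. After $N$ of them, $\bar n\le N4^{-N}+\frac43(\frac14+\kappa)\le1+2\kappa$. Adding the ineligible window and the dropped windows gives $3+2\kappa$. This proves the second statement.

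\smallskip
\noindent\textbf{Part 4:} The product bound.
Fix $t$ and a history. For a round at $I_j$ with level $i$, let $q=\PP_t(X_{b_i}\in\cdot\mid E_t)$, or $q=d$ if $\PP_t(E_t)=0$. The contribution of this round to the left side of \eqref{eq:flat} is $\PP_t(E_t)q(y)\nu_t^+(z)$ if $\nu_t^+(z)\le e\rho\,\nu_t^-(z)$, and zero otherwise. Here $\nu_t^+$ is evaluated at $Y_t=y$. The contribution is therefore at most
\[
e\rho\,q(y)\,\PP_t(E_t,\ X_{b_j}=z)\le e\rho\,q(y)\cdot2Nh\,p_j(z).
\]
For the inequality, note that $U_{I_j}$ is independent of $(\FF_t,E_t,X_{b_j})$. On $E_t$, it selects $I_i$, and so makes $t$ the owner of $I_j$, with probability at least $1/(2Nh)$.

For fixed $i$, there are at most $h\tau$ such rounds over all $j$. Pad their distributions $q$ with copies of $d$ to a list of length $h\tau+1$, and let $q_i$ be the average. Summing the contributions gives \eqref{eq:flat}.
\end{proof}

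\subsection{Forgotten Steps Can Be Sampled}

The next lemma approximates all of $W,\dots,W^T$. The bound on the \emph{sum} of the $T$ errors depends only on $\kappa$.

\begin{lemma}\label{lem:powers}
There are tile codings $\Phi_1,\dots,\Phi_T$ and dictionaries $B_1,\dots,B_T$ such that
\[
\sum_{u=1}^T\|W^u-\Phi_uB_u\|_{d,1}\le13+4\kappa .
\]
Each $\Phi_u$ has $s_0=O(\rho^2N^{16})$ tilings, with at most $6KT^4s_0$ tiles in each.
\end{lemma}

\begin{proof}
Let
\[
\delta=\frac1{h(N+2)},\qquad n=\lceil2hR^2/\delta^2\rceil,\qquad m=\lceil KT^2\rceil,\qquad s_0=(h+1)n .
\]
Since $h\le N$ and $\tau=O(N^2)$, we have $R=O(\rho N^5)$ and $s_0=O(\rho^2N^{16})$.

Fix $u$, and let $t=T-u$. We construct a random code for $W^u$. For each level $0\le i\le h$, draw $n$ independent \emph{pools}, each consisting of $m$ independent samples from $d$. All states share these pools. To encode a state $x$, independently draw a history up to time $t$ conditioned on $X_t=x$, and take $I_i,b_i,p_i,q_i$ from Lemma~\ref{lem:forget}. In Parts 1--3 this history is fixed, and expectations are over the pools and the draws made from them.

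\smallskip
\noindent\textbf{Part 1:} Drawing from the pools.
We use rejection sampling with shared randomness, as in \citet{harsha2010}. Call $y$ \emph{good} for level $i$ if $q_i(y)\le m\,d(y)$, and \emph{bad} otherwise. Scan a pool of level $i$, accepting each good state $y$ with probability $q_i(y)/(m\,d(y))$, and stop at the first acceptance, if any. A good state $y$ is returned with probability $c_iq_i(y)$, where
\[
c_i=\frac1m\sum_{l=0}^{m-1}\Big(1-\frac{q_i(\text{good states})}{m}\Big)^l\ge\frac12 .
\]
Let $\xi_i(y)$ be the number of level-$i$ pools that return $y$, divided by $nc_iq_i(y)$. Then $\EE\xi_i(y)=1$ for good $y$, and $\xi_i(y)=0$ for bad $y$.

\smallskip
\noindent\textbf{Part 2:} An identity for the error.
For $i<j$, let $F_{ij}(y,z)$ be the left side of \eqref{eq:flat} if $y$ is good for level $i$, and zero otherwise. Let $S_i$ be the event that $o(I_i)=t$ and that either $I_i$ is never forgotten or $X_{b_i}$ is bad for level $i$. Put $\sigma_i(y,z)=\PP_t(S_i,\ X_{b_i}=y,\ X_T=z)$.

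Split the event $\{o(I_i)=t,\ X_{b_i}=y\}$ according to where $I_i$ is forgotten. By the Markov property and the first statement of Lemma~\ref{lem:forget},
\begin{equation}\label{eq:flow}
p_i(y)W^{T-b_i}(y,\cdot)=\sum_{j>i}\sum_zF_{ij}(y,z)W^{T-b_j}(z,\cdot)+\sigma_i(y,\cdot).
\end{equation}
Define functions $f_i$ and $g_i$ on $\States$ recursively, by $f_0=1$ and
\[
g_i=f_i\,(1-\xi_i),\qquad f_j(z)p_j(z)=\sum_{i<j}\sum_yg_i(y)F_{ij}(y,z)\quad(j\ge1).
\]
If $p_j(z)=0$, the right side vanishes by \eqref{eq:flat}, and we set $f_j(z)=0$. Our approximation is
\[
\widehat W(x,\cdot)=\sum_{i=0}^h\sum_yf_i(y)\xi_i(y)p_i(y)W^{T-b_i}(y,\cdot).
\]
It has at most one term from each of the $s_0$ pools. Multiply \eqref{eq:flow} by $g_i(y)$, and sum over $i$ and $y$. The terms $\sum_zf_j(z)p_j(z)W^{T-b_j}(z,\cdot)$ with $j\ge1$ appear on both sides and cancel. Since $b_0=t+1$ and $p_0=W(x,\cdot)$, we are left with
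\begin{equation}\label{eq:error}
W^u(x,\cdot)-\widehat W(x,\cdot)=\sum_{i=0}^h\sum_yg_i(y)\sigma_i(y,\cdot).
\end{equation}

\noindent\textbf{Part 3:} The corrections are small.
We show by induction that $\EE f_j(z)^2\le\delta^2$ for all $j\ge1$ and all $z$. The function $f_i$ depends only on draws of levels below $i$. Given those draws, $\sum_yg_i(y)F_{ij}(y,z)$ is an average of $n$ independent centered variables. By \eqref{eq:flat}, its conditional variance is at most
\[
\frac1n\sum_y\frac{f_i(y)^2F_{ij}(y,z)^2}{c_iq_i(y)}
\le\frac{2R^2}{n}\,p_j(z)^2\sum_yq_i(y)f_i(y)^2 .
\]
As $i$ varies, these sums are martingale differences, so their variances add. Since $\EE f_i(y)^2\le1$ for $i<j$, we get $\EE f_j(z)^2\le2hR^2/n\le\delta^2$.

The functions $f_i$ and $\xi_i$ are independent, so $\EE|g_i(y)|\le2\EE|f_i(y)|$. By \eqref{eq:error},
\begin{equation}\label{eq:mean}
\EE\|W^u(x,\cdot)-\widehat W(x,\cdot)\|_1\le2\PP_t(S_0)+2\delta\sum_{i=1}^h\PP_t(S_i).
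\end{equation}
Likewise, the $s_0$ coefficients of $\widehat W(x,\cdot)$ have expected $\ell_1$ norm at most $1+h\delta\le2$.

\smallskip
\noindent\textbf{Part 4:} Summing over times.
When $x\sim d$, the sampled history has the law of the history of the stationary chain. The set of bad states for level $i$ is $\FF_t$-measurable, and its $d$-measure is at most $1/m$. Since $t\le b_i-1$, conditioning on $\FF_{b_i-1}$ and applying the Cauchy--Schwarz inequality gives
\[
\PP(X_{b_i}\text{ is bad for level }i)\le\sqrt{K/m}\le1/T .
\]
Each window has exactly one owner. By the second statement of Lemma~\ref{lem:forget}, the sum over $t$ of $\PP(S_i)$ is therefore at most $4+2\kappa$ for $i=0$, and at most $N+2$ for $i\ge1$. Averaging \eqref{eq:mean} over states and histories, and summing over $u$, gives a total expected error of at most $10+4\kappa$.

\smallskip
\noindent\textbf{Part 5:} Rounding to tiles.
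If the coefficients for $x$ have $\ell_1$ norm above $T$, replace them all by zero. This has probability at most $2/T$, and the error is then $1$. Otherwise, round each coefficient toward zero to a multiple of $1/(Ts_0)$, which adds at most $1/T$ to the error. Summed over $u$, these changes add at most $3$.

Each pool now defines a tiling. Two states share a tile if they select the same position in the pool and have the same rounded coefficient. A state that selects nothing is given the first position and coefficient zero. There are at most $m(2T^2s_0+1)\le6KT^4s_0$ tiles. A tile of level $i$ with selected state $y$ and coefficient $c$ has dictionary row $c\,W^{T-b_i}(y,\cdot)$. This is well defined because $b_i$ depends only on $t$ and $i$. The total expected error is at most $13+4\kappa$, so some realization achieves this bound.
\end{proof}

\subsection{Sparse Powers Give Sparse Value Functions}

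\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $C_0\alpha>1/2$, a single tile with zero weight suffices, since its error is $1$. Otherwise, take $W$ from Lemma~\ref{lem:chain} and $K=17k$. Let $T=2^h$ be the largest power of two that is at most $1/(C_0\alpha)$. Then $h\ge1$, $1/T\le2C_0\alpha$, and
\[
\|(\eye-W^v)M\|_\infty\le v/T\qquad\text{for all integers }v\ge0 .
\]
Set $\rho=s^{1/4}$. We have $N=O(\log(2k/\alpha))$. For large enough $C$, the condition on $s$ thus gives both $\rho\ge(Nh+1)^4$ and $hs_0=O(\sqrt s\,N^{17})\le s$.

Apply Lemma~\ref{lem:powers}, and let $\eta_u=\|W^u-\Phi_uB_u\|_{d,1}$. For $0\le i<h$, choose $u_i\in[2^i,2^{i+1})$ to minimize $\eta_u$. Then $u_0=1$ and $\sum_i2^i\eta_{u_i}\le13+4\kappa$. Define $D_i=(\eye-W^{u_{i+1}-u_i})M$ for $i<h-1$, and $D_{h-1}=M$. These satisfy $\|D_i\|_\infty\le2^{i+2}/T$ and
\[
M=(\eye-W)M+\sum_{i=0}^{h-1}W^{u_i}D_i .
\]
Let $\Phi$ consist of all the tilings of $\Phi_{u_0},\dots,\Phi_{u_{h-1}}$, and let $B$ stack the dictionaries $B_{u_i}D_i$. Then
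\[
\|M-\Phi B\|_{d,1}\le\frac1T+\frac4T\sum_i2^i\eta_{u_i}
\le2C_0\alpha\Big(53+\frac{64\log(17k)}{\log s}\Big).
\]
There are $hs_0\le s$ tilings, each with at most $6KT^4s_0=O(sk/\alpha^4)$ tiles. The theorem follows from \eqref{eq:coding}.
\end{proof}

\section{Lower Bounds}

We now ask whether real-valued codes or much larger dictionaries could do better. We begin with a standard covering argument, which shows that a general $n$-dimensional class has no compact sparse code. For $\theta\in\{-1,1\}^n$, define $F_\theta(u)=\theta^\top u/n$ on $u\in[-1,1]^n$.

\begin{lemma}\label{lem:cover}
Consider $m$ linear spaces of functions on $[-1,1]^n$, each of dimension at most $D$. The fraction of $\theta$ for which $F_\theta$ is uniformly within $1/8$ of a function in one of these spaces is at most $m\,19^De^{-n/8}$.
\end{lemma}

\begin{proof}
An approximating function has supremum norm at most $9/8$. In each space, the ball of this radius has a $1/8$-net of size at most $19^D$, by comparison of volumes. Each approximable $F_\theta$ is thus within $1/4$ of a net point. Since $\|F_\theta-F_{\theta'}\|_\infty=\|\theta-\theta'\|_1/n$, two sign vectors assigned to the same net point differ in at most $n/4$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the sign vectors.
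\end{proof}

\begin{theorem}[The logarithmic factors are necessary]\label{thm:lower}
Let $s\ge2$ and $k\ge(16s)^2$ be integers, and let $L=\lfloor\log k/(2\log(16s))\rfloor$. In each statement below, $d$ is stationary, and the bound holds for every real $s$-sparse representation $\Phi$ with at most $e^s$ features.
\begin{enumerate}
\item For every $0<\epsilon\le1/(8L^2)$, there are a chain and a discount satisfying Assumption~\ref{ass}(a) for which
\[
\Err(\Phi)\ge\epsilon L\log_2(1/\epsilon)/2048 .
\]
Moreover, for every $\Phi$ and every rule for the weights, the worst-case error over rewards is at least $1/512$ in some state.
\item For every $\gamma$ with $1-\gamma\le1/(16L)$, there is a chain of rank at most $k$ for which
\[
\Err(\Phi)\ge(1-\gamma)L/512 .
\]
\end{enumerate}
\end{theorem}

Here $L=\Theta(1+\log k/\log s)$, and the codes of Theorem~\ref{thm:main} have fewer than $e^s$ features when $C$ is large. Thus, wherever both theorems apply, the error in cases (a) and (b) is optimal up to a constant.

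\begin{proof}
For the first statement, set $H=2/\epsilon$, $\gamma=1-1/H$ and $j=\lfloor\log_2(H/L)\rfloor$. For the second, set $H=1/(1-\gamma)$ and $j=1$. In both cases $H\ge16L$, $1\le j\le H/4$, and $\omega:=2^{j-1}L/H\le1/2$. Let $n=64s^2$.

\smallskip
\noindent\textbf{Part 1:} The chain.
A state $(\theta,a,z,p)$ consists of a sign vector $\theta\in\{-1,1\}^n$, its age $a\in\{0,\dots,j-1\}$, a memory $z$ with $L$ cells, and a pointer $p$ to one cell. Each cell holds a symbol from $\{1,\dots,n\}\times\{-1,1\}$. To \emph{reset} is to draw a fresh uniform $\theta$ and set $a=0$. To \emph{write} is to draw $i$ uniformly, store $(i,\theta_i)$ in cell $p$, and advance $p$ cyclically.

If $a<j-1$, the chain increases $a$ by one or resets, each with probability $1/2$. If $a=j-1$, it writes with probability $\omega$, and then resets whether or not it wrote. A vector of age $a$ is therefore eventually used for a write with probability $2^aL/H$.

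Consider the chain on $(a,z,p)$ that follows the same rules but writes uniform symbols. Let $d$ be the product of a stationary distribution of that chain and the uniform distribution on $\theta$. Then $d$ is stationary for the full chain. Each age has half the probability of the previous one, so age $a$ has probability at least $2^{-a-1}$.

\smallskip
\noindent\textbf{Part 2:} Dense features are accurate.
Write $P=P_0+E$, where $E$ contains the transitions that increase the age. Then $\|E\|_\infty\le1/2$. After a reset, the law of the state is determined by that of $(z,p)$, so
\[
\mathrm{rank}(P_0)\le L(2n)^L\le(16s)^{2L}\le k .
\]
For the first statement, \eqref{eq:rough} gives Assumption~\ref{ass}(a). For the second, $E=0$.

\smallskip
\noindent\textbf{Part 3:} Sparse features are not.
Fix $(a,z,p)$. For $u\in[-1,1]^n$, let the reward $r_u$ equal $\sigma u_i$ in states whose cell number $p$ holds $(i,\sigma)$. Start from $x=(\theta,a,z,p)$. At any time, this cell holds its original symbol, a symbol from the initial $\theta$, or a symbol from a fresh vector. The last kind gives mean reward zero, and the times of writes are independent of the symbols. Therefore
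\[
(Mr_u)(x)=c_aF_\theta(u)+v(u),
\]
where $v$ does not depend on $\theta$, and
\[
c_a=\frac1H\sum_{t\ge0}\gamma^t\,\PP(\text{at time $t$, the cell holds a symbol written from the initial }\theta).
\]

With probability $2^aL/H$, the initial $\theta$ is used for a write, by time $j$. Given this, the expected number of further writes by time $H/2$ is at most $L/2$, since at most one fresh vector is drawn per step. Overwriting the cell takes $L$ further writes. By Markov's inequality, the symbol survives to time $H/2$ with probability at least $1/2$. There are at least $H/4$ integers $t\in[j,H/2]$, and each has $\gamma^t\ge1/2$. Hence
\[
c_a\ge\frac{2^aL}{16H}.
\]

Now fix $\Phi$ and a rule $w$. Regard $v$ and the coordinates of $w(r_u)$ as functions of $u$. The worst-case error at $x$ is at least $c_a$ times the uniform distance from $F_\theta$ to the span of $v$ and the coordinates active at $x$. These spans are contained in at most $e^{s^2}$ spaces of dimension at most $s+1$. Since $e^{s^2}19^{s+1}e^{-8s^2}\le1/2$, Lemma~\ref{lem:cover} shows that the error is at least $c_a/8$ for at least half of all $\theta$. Averaging over $d$,
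\[
\Err(\Phi)\ge\sum_{a=0}^{j-1}2^{-a-1}\cdot\frac1{16}\cdot\frac{2^aL}{16H}=\frac{jL}{512H}.
\]
This proves the second statement. For the first, $j\ge\log_2(1/(\epsilon L))\ge\frac12\log_2(1/\epsilon)$. In that case also $\omega>1/4$, so some state of age $j-1$ has error at least $c_{j-1}/8\ge1/512$.
\end{proof}

\section{Conclusion}

In this work, we measured how much accuracy sparsity costs when one representation must serve all the value functions of a fixed policy. If $k$ dense features are uniformly accurate, then polylogarithmically many active features are nearly as accurate on average over on-policy states. We determined the worst-case loss up to a constant, for large $k$ and small $\epsilon$. Binary features already attain this rate, so real-valued sparse codes have no worst-case advantage over tile codings with well-chosen tiles.

The construction uses conditional laws on whole trajectories, and does not give an efficient learning algorithm. Finding comparable codes from sampled transitions is the main question that remains. It is also open how small the polylogarithmic threshold on $s$ can be made, and whether the bound in case (c) is optimal.

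\end{document}
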